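# Soft thresholding and its inertial variants can fail to converge strongly for every blur of order greater than two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^1$-regularized and nonnegative least-squares deblurring in $L^2(\mathbb R^2)$. A blur $\Gamma$ has order $m$ if $\|\Gamma u\|$ is equivalent to the $H^{-m}$ norm of $u$. For every blur of order $m>2$ we construct data with a unique solution for which iterative soft thresholding, the projected Landweber method and FISTA keep a relative error of at least $1-\epsilon$ at every iteration. The same data work for all step sizes up to $\|\Gamma\|^{-2}$ and all starting points in a prescribed ball. The Douglas–Rachford method can fail as well. For these blurs, and under its other parameter conditions, the inertial Krasnosel'skiĭ–Mann algorithm of Artsawang et al. converges strongly for all solvable data if and only if its shrinking factors satisfy $\sum(1-\sigma_n)=\infty$. In the opposite direction, the plain forward-backward method converges strongly whenever a solution exists in three cases: the nonnegative problem with $0<m<3/2$, the $L^1$ problem with $1<m<3/2$, and the $L^1$ problem with motion blur.

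*2020 Mathematics Subject Classification.* 47H09, 47J25, 65J22, 90C25.

*Key words and phrases.* Forward-backward algorithm, inertial algorithm, strong convergence, soft thresholding, image restoration problem.

## 1. Introduction

Let $H=L^2(\mathbb R^2)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $H^m$ for the Sobolev spaces and $a_\pm=\max\{\pm a,0\}$. A bounded linear operator $\Gamma:H\to H$ is called a *blur of order* $m>0$ if, for some $C>0$,

$$C^{-1}\|u\|_{H^{-m}}\le\|\Gamma u\|\le C\|u\|_{H^{-m}},\qquad\forall u\in H.$$

For example, convolution with $e^{-|p|}$ has order $3$, and the Butterworth filter $(1+|\zeta|^{2l})^{-1}$ has order $2l$. The approximations $(I-\Delta/l)^{-l}$ of the Gaussian blur also have order $2l$.

**Image Restoration Problem:** Given a degraded image $y\in H$,

$$\text{minimize }\ F(x)=\tfrac12\|\Gamma x-y\|^2+g(x)\ \text{ over }x\in H,\tag{1.1}$$

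where $g$ is of one of two types:

(i) $g(x)=\tau\|x\|_{L^1}$ with $\tau>0$;

(ii) $g(x)=0$ if $x\ge0$, and $g(x)=+\infty$ otherwise.

**Fixed Point Problem:** Let $L=\|\Gamma\|^2$ and $\eta\in(0,2/L)$. The solutions of (1.1) are the fixed points of the nonexpansive mapping

$$Tx=\operatorname{prox}_{\eta g}\big(x-\eta\Gamma^*(\Gamma x-y)\big).$$

The iteration $x_{n+1}=Tx_n$ is iterative soft thresholding (ISTA) for type (i), and the projected Landweber method for type (ii). Its standard inertial form is

$$x_1=Tx_0,\qquad x_{n+1}=T\Big(x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1})\Big),\quad\forall n\ge1,\tag{1.2}$$

where $t_1=1$, $t_n\ge1$ and $t_{n+1}^2-t_{n+1}\le t_n^2$. This family contains the plain iteration ($t_n\equiv1$) and the FISTA schemes of [4, 10].

General theory gives only weak convergence for such methods. Genel and Lindenstrauss [16] showed that the Krasnosel'skiĭ–Mann iteration need not converge in norm. Counterexamples followed for gradient flows [2], the proximal point algorithm [17], alternating projections [19], the Douglas–Rachford method [8, 9] and, recently, FISTA [15].

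To obtain strong convergence, Halpern [18], Yao et al. [21] and Boţ et al. [6] pulled each iterate slightly towards an anchor. Artsawang et al. [1] combined this device with inertia:

$$(\textbf{Algorithm 1})\quad\begin{cases}x_0,x_1\in H,\\ y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-a_n)Ty_n,\\ x_{n+1}=(1-b_n)\sigma_nz_n+b_nT(\sigma_nz_n)+\varepsilon_n,\quad\forall n\ge1.\end{cases}$$

They proved strong convergence when $\sum(1-\sigma_n)=\infty$, and tested the method on $\ell^1$ deblurring with a Gaussian blur and a motion blur.

This raises the question of whether image restoration needs such a device at all. On a fixed pixel grid, weak and strong convergence coincide. The question therefore belongs to the function space model (1.1), which governs the behavior under grid refinement.

The counterexamples above do not answer it, because their sets and functions are built for the purpose. In (1.1) the operator and the penalty are given, and only $y$ can vary. Indeed, the known results for natural penalties are positive:

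- Daubechies, Defrise and De Mol [12] proved that ISTA converges in norm when the penalty is the $\ell^1$ norm of the coefficients in an orthonormal basis; see also [11].
- For projected Landweber iterations, norm convergence is known under additional hypotheses [13, 14].
- For alternating projections with a lattice cone, it is known under conditions on the other set [3, 5].

We show that the answer depends on the blur.

1. For **every** blur of order $m>2$ and both types of $g$, there are data for which all the methods (1.2), with $\eta\le1/L$ and $x_0$ in a prescribed ball, satisfy $\|x_n-x^*\|\ge(1-\epsilon)\|x^*\|$ for all $n$ (Theorem 4.1). Here $x^*\ne0$ is the unique solution. The Douglas–Rachford method can also fail (Theorem 4.2).
2. For these blurs, and under the other parameter conditions listed in Condition 2.1, the condition $\sum(1-\sigma_n)=\infty$ is necessary as well as sufficient for Algorithm 1 to converge strongly for all solvable data (Theorem 4.3).
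3. No anchoring is needed for type (ii) with $m<3/2$, or for type (i) with $1<m<3/2$ or with motion blur (Theorem 5.1).

As in [2, 16, 19], the error in our examples rotates slowly through an orthonormal sequence. The new task is to force this rotation using only a given blur and a pointwise penalty.

## 2. Preliminaries

Let $x^*$ solve (1.1), and put $q=\Gamma^*(y-\Gamma x^*)$ and $f=F-F(x^*)$. Optimality of $x^*$ is equivalent to $q\in\partial g(x^*)$.

- For type (i), this means $|q|\le\tau$, with $q=\tau\operatorname{sgn}x^*$ where $x^*\ne0$.
- For type (ii), it means $x^*\ge0$, $q\le0$ and $qx^*=0$.

In both cases $g(x^*)=\langle q,x^*\rangle$, and therefore

$$f(x)=\tfrac12\|\Gamma(x-x^*)\|^2+\big(g(x)-\langle q,x\rangle\big),\tag{2.1}$$

where both terms are nonnegative. A blur of order $m$ is injective, so the solution is unique. By duality, $\Gamma^*$ maps $H$ boundedly onto $H^m$.

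**Condition 2.1.** *In Algorithm 1, $a_n,b_n\in[0,1)$, $\sigma_n\in[0,1]$, $\limsup b_n<1$ and $\sigma_n\to1$. The series $\sum a_n$, $\sum|b_{n+1}-b_n|$, $\sum|\sigma_{n+1}-\sigma_n|$ and $\sum\|\varepsilon_n\|$ converge. The numbers $\theta_n\in[0,\theta]$, with $\theta<1$, are chosen so that $\theta_n\|x_n-x_{n-1}\|\le\xi_n$, where $(\xi_n)$ is a summable sequence fixed in advance.*

**Proposition 2.1** ([1, Corollary 4.1]). *Suppose that (1.1) has a solution, $\eta\in(0,2/L)$, Condition 2.1 holds and $\sum(1-\sigma_n)=\infty$. Then Algorithm 1 converges strongly to the solution of minimal norm.*

The first inequality in the next lemma is standard; compare [4].

**Lemma 2.2.** *Let $\eta\in(0,2/L)$. For all $x\in H$ and all $v$ with $f(v)<\infty$,*

$$2\eta\big(f(Tx)-f(v)\big)\le\|x-v\|^2-\|Tx-v\|^2-(1-\eta L)\|Tx-x\|^2.\tag{2.2}$$

*If $f(x)<\infty$, $\beta\in[0,1]$ and $x^+=(1-\beta)x+\beta Tx$, then $f(x^+)\le f(x)$ and*

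$$\|x^+-v\|^2+K_\eta f(x^+)+2\eta\beta f(x)\le\|x-v\|^2+K_\eta f(x)+2\eta\beta f(v),\tag{2.3}$$

*where $K_\eta=2\eta+2\eta/(2-\eta L)$.*

*Proof.* The subgradient inequality for $g$ at $Tx$ and the descent lemma give

$$f(Tx)-f(v)\le\eta^{-1}\langle x-Tx,Tx-v\rangle+\tfrac L2\|Tx-x\|^2,$$

which is (2.2). Taking $v=x$ yields $(2-\eta L)\|Tx-x\|^2\le2\eta(f(x)-f(Tx))$. Using this in (2.2), we get

$$\|Tx-v\|^2+K_\eta f(Tx)+2\eta f(x)\le\|x-v\|^2+K_\eta f(x)+2\eta f(v).$$

Convexity gives the remaining claims. □

The map $w\mapsto|w|$ is bounded on $H^m$ for $0<m<3/2$, by results of Bourdaud and Meyer [7] and Oswald [20]. We need a version for many variables, with a constant independent of their number.

**Lemma 2.3.** *Let $0<m<3/2$ and $d\in\{1,2\}$. Let $\Phi:\mathbb R^N\to\mathbb R$ be convex, with $\Phi(0)=0$ and $|\Phi(a)-\Phi(b)|\le\sum_l|a_l-b_l|$. Then*

$$\|\Phi(w_1,\dots,w_N)\|_{H^m(\mathbb R^d)}\le C_m\sum_l\|w_l\|_{H^m(\mathbb R^d)}.$$

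*Proof.* Put $\Delta_hw=w(\cdot+h)+w(\cdot-h)-2w$ and

$$[w]_\epsilon^2=\int_{|h|>\epsilon}\|\Delta_hw\|^2|h|^{-d-2m}\,dh.$$

The quantity $\|w\|+[w]_0$ is an equivalent norm on $H^m$. Let $P=\Phi(w_1,\dots,w_N)$ and $G_h=\sum_l|\Delta_hw_l|$. Then $\|P\|\le\sum\|w_l\|$, and convexity gives $\Delta_hP+G_h\ge0$.

For an integer $\nu\ge1$ we have

$$\Delta_{\nu h}P=\sum_{|i|<\nu}(\nu-|i|)\,\Delta_hP(\cdot+ih).$$

The square of a sum of nonnegative terms is at least the sum of their squares, and $\sum(\nu-|i|)^2\ge\nu^3/4$. Hence

$$\tfrac12\nu^{3/2}\|\Delta_hP+G_h\|\le\|\Delta_{\nu h}P\|+\nu^2\|G_h\|.$$

It follows that $[P]_\epsilon\le2\nu^{m-3/2}[P]_\epsilon+(1+2\sqrt\nu)\sum[w_l]_0$, where $[P]_\epsilon<\infty$. Choose $\nu$ with $2\nu^{m-3/2}\le1/2$ and let $\epsilon\to0$. □

## 3. Main results

We first isolate the estimates shared by the algorithms that we consider.

**Condition 3.1.** *Let $K\ge1$. We are given $(z_n)_{n\ge0}\subseteq H$ and nonnegative numbers $(d_n)_{n\ge0}$ and $(\omega_n)_{n\ge1}$ with $\Omega_n:=\sum_{l\le n}\omega_l\to\infty$. With $\Psi_n(v)=\|z_n-v\|^2+d_n$ and $\bar z_n=\Omega_n^{-1}\sum_{l\le n}\omega_lz_l$, the following hold.*

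*(1) $\Psi_n(v)\le\Psi_{n-1}(v)+2\omega_nf(v)$ whenever $f(v)<\infty$.*

*(2) $\Psi_0(x^*)\le K$ and $\omega_{n+1}\le K(1+\Omega_n)$.*

*(3) If $\Omega_n>0$, there is $\bar x_n\in H$ with $\Omega_nf(\bar x_n)\le K$ and $\Omega_n\|\bar x_n-\bar z_n\|^2\le K$.*

The next lemma is the core of the paper. It gives data whose sublevel sets guide any such sequence along a path that stays away from the solution.

**Lemma 3.2.** *Let $\Gamma$ have order $m>2$, let $g$ be of type (i) or (ii), and let $\delta\in(0,1)$. There are $y\in H$, a compactly supported solution $x^*\ge0$ of (1.1), points $v_k\in H$ and numbers $\Theta_k,\delta_k>0$ $(k\ge0)$ with $\sum\delta_k\le\delta$, such that:*

*(a) $\|v_0\|\le\delta$, $\|q\|\le\delta$, $\|v_{k+1}-v_k\|\le\delta$ and $\big|\|v_k-x^*\|-1\big|\le\delta_k$;*

*(b) $\Theta_k\ge\delta_k^{-2}$, $\Theta_k\le\delta_k\Theta_{k+1}$ and $\Theta_kf(v_k)\le\delta_k$;*

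*(c) $\langle x-x^*,v_{k+1}-v_k\rangle\ge-\delta_k\big(1+\|x-x^*\|+\Theta_kf(x)\big)$ for all $x\in H$.*

The idea is as follows. The error $v_k-x^*$ rotates from one thin spike to the next. Each spike is paired with a negative mass of negligible norm, and the two form a dipole. A third dipole cancels the first moments, so that the blur hardly sees the sum. A linear test function then proves (c). Negative masses are allowed only where $x^*>0$, and these places would eventually obstruct the test function. For this reason the center of the construction is moved at regular intervals.

*Proof.* For type (ii) we put $\tau=1$. Constants $C$ may depend on $\Gamma$ and $\tau$, but not on the indices below or on $J$.

**Step 1: Scales.** Fix $\alpha\in(0,1)$ with $\alpha<m-2$. Fix integers $A\ge3/\alpha$, $Z\ge(2A+1)/\alpha$ and $M=\lceil m\rceil$. Let $J$ be a sufficiently large integer, and put

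$$r_n=e^{-n^4},\qquad\ell_n=r_{n+3Z},\qquad\mu_n=r_n\ell_n,$$

$$D_j=r_{jZ},\qquad\gamma_j=\ell_{jZ+A-1},\qquad\gamma_j'=\ell_{jZ+2A+1}.$$

*Cycle* $j$ consists of the *stages* $n\in I_j$, where

$$I_J=\{(J+1)Z\},\qquad I_j=\{jZ+A,\dots,(j+1)Z\}\quad(j>J).$$

The first stage is $n_*=(J+1)Z$, and $n^+$ denotes the stage after $n$. We call $n\in I_j$ *last* if $n=(j+1)Z$. In that case $n^+=n+A$ and $r_n=D_{j+1}$. Otherwise $n^+=n+1$.

When working in cycle $j$, we write $D=D_j$ and $\lambda=e^{-4(jZ)^3}$. The notation $X\lesssim Y$ means $X\le\lambda^{-o(1)}Y$ as $j\to\infty$, uniformly in the other indices, and $\simeq$ is the two-sided version. Thus constants, powers of $j$ and $e^j$ are absorbed.

For each fixed $h$ we have $r_{jZ+h}\simeq\lambda^hD$. Comparing exponents gives, for $n\in I_j$,

$$\mu_{n+1}\simeq\lambda^2\mu_n,\qquad\mu_n(r_n/D)^\alpha\lesssim\lambda\mu_{n^+},\qquad\gamma_j^2\lesssim\lambda\mu_{n^+},\qquad D\gamma_j'\simeq\lambda\mu_{jZ+A}.\tag{3.1}$$

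The second relation uses $\alpha Z\ge2A+1$ if $n$ is last, and $\alpha A\ge3$ otherwise. The third uses $\mu_{n^+}\gtrsim\lambda^{5Z+2A}D^2$. Also $\mu_n\mu_{n+2}\le\mu_{n+1}^2$, by convexity of $n^4$.

**Step 2: Geometry.** Let the unit vectors $\mathbf u_n$ alternate between $(1,0)$ and $(0,1)$ along the stages. Define centers by

$$c_J=0,\qquad c_{j+1}=c_j+10D_{j+1}\mathbf u_{(j+1)Z},$$

and write $c(n)=c_j$ for $n\in I_j$.

A *step* is a pair $(n,\vartheta)$ with $n\in I_j$ and $\vartheta\in\{0,\Delta_j,\dots,\frac\pi2-\Delta_j\}$, where $\Delta_j=\pi/(2j^2)$. In particular $\cos\vartheta\ge j^{-2}$. Number the steps $k=0,1,\dots$ in lexicographic order. From now on $n,\vartheta,j$ belong to step $k$, and $n',\vartheta'$ to step $k'$.

Let $\Box(p,h)$ be the axis-parallel square with center $p$ and side $h$, and let $E[p,h]=h^{-2}1_{\Box(p,h)}$. Fix an $(M+1)\times(M+1)$ tensor grid $(P_l)$ in $[2,3]^2$. Cycle $j$ has three kinds of squares.

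- The *reservoirs* are $G_j=\Box(c_j,\gamma_j)$ and $G_{j,l}=\Box(c_j+D_jP_l,\gamma_j')$.
- The *spikes* are $B_n=\Box(c_j+r_n\mathbf u_n,\ell_n)$, with $s_n=\ell_n^{-1}1_{B_n}$. For $n=n_*$ only, we take instead $B_n=\Box(c_J-r_n\mathbf u_n,\ell_n)$ and $s_n=-\ell_n^{-1}1_{B_n}$.
- The *counterweights* are $H_k=\Box(p_k,\ell_{n-1})$, where
$$p_k=c_j-r_n\cos\vartheta\,\mathbf u_n-(\mu_{n^+}/\ell_n)\sin\vartheta\,\mathbf u_{n^+}.$$

The functions $s_n$ are orthonormal. Let $U_j$ be the open disc with center $c_j$ and radius $D_j$. Then

$$U_j\text{ meets neither the squares }G_{j,l}\text{ nor any square of an earlier cycle.}\tag{3.2}$$

Indeed, all discs after $U_j$ lie in the annulus $8D_{j+1}<|p-c_j|<12D_{j+1}$. The square $G_j$ and the squares of the last stage lie within $2D_{j+1}$ of $c_j$. The other squares of cycle $j$ are at distance at least $\frac12j^{-2}r_{(j+1)Z-1}$ from $c_j$, which is far outside the annulus.

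**Step 3: The points $v_k$.** For $n\in I_j$, put $\tilde s_n=s_n-(\int s_n)E[c_j,\gamma_j]$. This function has integral zero and first moment $\mu_n\mathbf u_n$. Hence

$$e_k'=\cos\vartheta\,\tilde s_n+\sin\vartheta\,\tilde s_{n^+}+\ell_n\big(E[p_k,\ell_{n-1}]-E[c_j,\gamma_j]\big)$$

annihilates affine functions.

Let $w$ have an $\alpha$-Hölder gradient on $U_j$, with seminorm $[\nabla w]_\alpha$. Expand $w$ to first order at $c_j$ in the first and third terms, and at $c(n^+)$ in the second. Since $|c(n^+)-c_j|\le10r_n$, we obtain

$$|\langle e_k',w\rangle|\le C\mu_nr_n^\alpha[\nabla w]_\alpha.\tag{3.3}$$

We now cancel the higher moments. Let $\mathcal P$ be the space of polynomials of degree at most $M$ in each variable. Averaging over squares of side $h\in[0,1]$ acts on $\mathcal P$ with a uniformly bounded inverse. So there are uniformly bounded $Q_l\in\mathcal P$ dual to the averages over the squares $\Box(P_l,\gamma_j'/D)$. Define

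$$e_k=e_k'-\sum_l\big\langle e_k',Q_l\big((\cdot-c_j)/D\big)\big\rangle\,E[c_j+DP_l,\gamma_j'].$$

Then $e_k$ annihilates $\mathcal P$. By (3.3) and (3.1), the coefficients in the sum are at most $C\beta$, where

$$\beta=\mu_nr_n^\alpha D^{-1-\alpha}\lesssim\lambda\mu_{n^+}/D.$$

Apply (3.3) to exponentials, first subtracting their Taylor polynomial of degree $M$ at $c_j$ when $|D\zeta|\le1$. This gives

$$|\widehat{e_k}(\zeta)|\le C\beta\min\{|D\zeta|^{M+1},|D\zeta|^{1+\alpha}\}.$$

Since $\alpha<m-2$, the square of this bound is integrable against $|\zeta|^{-2m}$. With $S_n=D^{2-m}/\mu_{n^+}$, we conclude that

$$\|\Gamma e_k\|\le C\beta D^{m-1}\lesssim\lambda/S_n.\tag{3.4}$$

Next write $e_k=\cos\vartheta\,s_n+\sin\vartheta\,s_{n^+}+o_k$. Since $\|E[p,h]\|=1/h$, the choice of sides and (3.1) give $\|o_k\|\lesssim\lambda$. Moreover, $(o_k)_-$ is supported in the reservoirs. Define

$$x^*=|s_{n_*}|+\sum_k(o_k)_-,\qquad v_k=x^*+e_k.$$

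Then $v_k\ge0$, and $x^*$ vanishes outside the union $\mathcal G$ of $B_{n_*}$ and all the reservoirs. Also $\|v_0\|\le2\sum_k\|o_k\|$, which tends to $0$ as $J\to\infty$.

**Step 4: Test functions.** Put

$$l_k(p)=\Big\langle\frac{\cos\vartheta}{\mu_{n^+}}\mathbf u_{n^+}-\frac{\sin\vartheta}{\mu_n}\mathbf u_n,\ p-c_j\Big\rangle,\qquad\nu_k=-\sin\vartheta\,s_n+\cos\vartheta\,s_{n^+}.$$

We have $|\nabla l_k|\le2/\mu_{n^+}$. The value $l_k(c(n^+))$ is $-10\sin\vartheta/\ell_n$ if $n$ is last, and $0$ otherwise.

Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in the open unit disc and equal to $1$ on the disc of radius $1/2$. Set $\psi_k=l_k\,\chi((\cdot-c_j)/D)$. Scaling gives

$$\|\psi_k\|_{H^m}\le CS_n.\tag{3.5}$$

We first determine the sign of $l_k$ on the counterweights.

- If $n'=n$, then $\ell_nl_k(p_{k'})=\sin(\vartheta-\vartheta')$. By (3.1), the oscillation of $\ell_nl_k$ on $H_{k'}$ is $\lesssim\lambda$.
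- If $n'=n^+$, then $\ell_{n^+}l_k(p_{k'})\le-\cos\vartheta\cos\vartheta'+\mu_{n^{++}}/\mu_n$. The oscillation of $\ell_{n^+}l_k$ on $H_{k'}$ is again $\lesssim\lambda$.

Therefore

$$l_k<0\ \text{ on }H_{k'}\quad\text{if }k'>k\text{ and }n'\in\{n,n^+\}.\tag{3.6}$$

Let $\mathcal Z_k$ be the union of the following squares: the spikes of all stages $\ge n$, the square $H_k$, the counterweights of all stages $>n^+$, the square $G_j$, and the reservoirs of all later cycles. Put $\varsigma=D_{j+6}$, and let $\mathcal E_k$ be the closed $3\varsigma$-neighborhood of $\mathcal Z_k\cup\{l_k=0\}$. We claim that

$$\|\psi_k-\nu_k\|_{L^2(\mathcal E_k)}\lesssim\lambda.\tag{3.7}$$

Let $j^+$ be the cycle of $n^+$. We cover $\mathcal E_k\cap U_j$ by the sets below. On an enlarged square, we bound the $L^2$ norm of $l_k$ by its supremum times the side. Note that $\varsigma$ is smaller than $\gamma_{j+2}$ and than every side in cycles $j$ and $j+1$.

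1. *The spikes $B_n$ and $B_{n^+}$.* At their centers $l_k$ equals $\nu_k$, apart from the term $l_k(c(n^+))$ on $B_{n^+}$. The error is at most $C\gamma_j^2/\mu_{n^+}+10\ell_{n+A}/\ell_n$. The two collars of width $3\varsigma$ contribute at most $C(\varsigma/\ell_{n^+})^{1/2}$.
2. *The strip around $\{l_k=0\}$.* It contributes at most $C\varsigma^{3/2}D^{1/2}/\mu_{n^+}\lesssim\lambda^{4Z-2A}$.
3. *The squares $G_j$ and $H_k$.* Since $l_k$ vanishes at their centers, they contribute at most $C\gamma_j^2/\mu_{n^+}$.
4. *Spikes and counterweights of a stage $n'>n^+$ in cycle $j^+$.* Each contributes at most $C\ell_{n'-1}\big(|l_k(c_{j^+})|+r_{n'}/\mu_{n^+}\big)$.
5. *The reservoirs of cycle $j+1$, when $n$ is last.* The square $G_{j+1}$ contributes at most $C\gamma_{j+1}(1/\ell_n+\gamma_{j+1}/\mu_{n^+})$. Each $G_{j+1,l}$ contributes at most $C\gamma_{j+1}'D_{j+1}/\mu_{n^+}$.
6. *The cycles after $j^+$.* Their squares have side at most $\gamma_{j^++1}$ and lie within $CD_{j^++1}$ of $c_{j^+}$. Since $\mu_{n^+}\ge\mu_{(j^++1)Z}$, we have $|l_k|\le C/\ell_{(j^++1)Z}$ there. So each contributes $\lesssim\lambda^{A-1}$. All cycles from $j+7$ on fit in a single square of side $\varsigma$, which obeys the same bound.

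There are $O(j^2)$ contributions. By (3.1) and the definitions of the scales, each is $\lesssim\lambda$. This proves (3.7).

Now take the indicator of the set of points at distance more than $2\varsigma$ from $\mathcal Z_k\cup\{l_k\le0\}$, and mollify it at radius $\varsigma$. Let $W_k$ be its product with $\psi_k$. Then $W_k$ is smooth, $0\le W_k\le(\psi_k)_+$, and $W_k=(\psi_k)_+$ outside $\mathcal E_k$. Let $N_k=(\psi_k)_-1_{\mathbb R^2\setminus\mathcal E_k}$. By (3.7),

$$\psi_k=\nu_k+W_k-N_k+R_k,\qquad\|R_k\|\lesssim\lambda.\tag{3.8}$$

By (3.2), both $W_k$ and $N_k$ vanish on $\mathcal G$. Moreover, $W_k$ vanishes on all spikes of stages $\ge n$. By (3.6) and the definition of $\mathcal Z_k$, it also vanishes on every $H_{k'}$ with $k'\ge k$.

**Step 5: The data.** If $k$ is the $i$-th step of its cycle, so that $1\le i\le Zj^2$, put $\Theta_k=S_n^2e^{2ji}$. Then

$$e^{2j}S_n^2\le\Theta_k\le\lambda^{-1/2}S_n^2,\qquad\Theta_k\le e^{-2j}\Theta_{k+1}.\tag{3.9}$$

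At the end of a cycle, the last inequality follows from $S_{n^+}/S_n\gtrsim\lambda^{-2}$. Define

$$V=\sum_ke^j\Theta_k^{-1}W_k\ge0.$$

Since $\|W_k\|_{C^M}\le CD\varsigma^{-M}/\mu_{n^+}$, the $C^M$ norm of the $k$-th term is $\lesssim\lambda^{-6ZM}D^{2m-1-M}$. This is at most $\lambda$ for large $j$, because $2m-1-M>0$ and $D=\lambda^{jZ/4}$. Thus $V\in C_c^M\subset H^m$, its norm tends to $0$ as $J\to\infty$, and $V=0$ on $\mathcal G$.

For type (ii), set $q=-V$. For type (i), set $q=\tau\chi_0-V$. Here $\chi_0\in C_c^\infty$ is fixed before $J$, takes values in $[0,1]$, equals $1$ near the origin, and satisfies $\tau\|\chi_0\|\le\delta/2$. For large $J$, the whole construction lies in $\{\chi_0=1\}$, $V\le\tau$ and $\|q\|\le\delta$.

In both cases $q\in H^m\cap\partial g(x^*)$. Choose $r\in H$ with $\Gamma^*r=q$, and let $y=\Gamma x^*+r$. Then $x^*$ solves (1.1), and (2.1) gives

$$f(x)\ge\tfrac12\|\Gamma(x-x^*)\|^2+\int Vx_++\tau\int x_-,\qquad f(v_k)=\tfrac12\|\Gamma e_k\|^2+\int Vv_k.\tag{3.10}$$

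**Step 6: The value $f(v_k)$.** By (3.4) and (3.9), $\Theta_k\|\Gamma e_k\|^2\lesssim\lambda^{3/2}$. Outside $\mathcal G$, the function $v_k$ is supported in $B_n\cup B_{n^+}\cup H_k$. Hence $\int W_{k'}v_k=0$ for $k'\le k$. For $k'>k$ there are three cases.

- *The same stage.* Only $H_k$ contributes, and $\int W_{k'}v_k\le C$. Here $\Theta_k/\Theta_{k'}=e^{-2j(k'-k)}$.
- *A later stage of the same cycle.* Here $n^+=n+1$ and $\int W_{k'}v_k\le C\mu_n/\mu_{n'^+}$. Also $\Theta_k/\Theta_{k'}=e^{-2j(k'-k)}(\mu_{n'^+}/\mu_{n+1})^2$. The product is at most $Ce^{-2j(k'-k)}$, since $\mu_n\mu_{n'^+}\le\mu_n\mu_{n+2}\le\mu_{n+1}^2$.
- *A later cycle.* By (3.2), the integral vanishes unless $n$ is last and $k'$ is in cycle $j+1$. Then only $B_{n^+}$ contributes, and $\int W_{k'}v_k\le C\mu_{n^+}/\mu_{n'^+}$. Also $\Theta_k/\Theta_{k'}\le\lambda^{-1/2}(\mu_{n'^+}/\mu_{n^+})^2$. The product is $\lesssim\lambda^{3/2}$.

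Summing over $k'$ gives

$$\Theta_kf(v_k)\le Ce^{-j}.\tag{3.11}$$

**Step 7: The inequality (c).** Let $f(x)<\infty$ and $u=x-x^*$. Since $W_k$ and $N_k$ vanish on $\mathcal G$, (3.8) gives

$$\langle u,\nu_k\rangle\ge-\|u\|_{H^{-m}}\|\psi_k\|_{H^m}-\int W_kx_+-\|N_k\|_\infty\int x_--\|R_k\|\,\|u\|.$$

We have $W_k\le e^{-j}\Theta_kV$ and $\|N_k\|_\infty\le2D/\mu_{n^+}\le\lambda\Theta_k$. Together with (3.5), (3.9) and (3.10), these bounds imply

$$\langle u,\nu_k\rangle\ge-Ce^{-j}\big(1+\|u\|+\Theta_kf(x)\big).$$

Finally, at every step, including the final step of a stage,

$$v_{k+1}-v_k=\sin\Delta_j\,\nu_k-(1-\cos\Delta_j)(\cos\vartheta\,s_n+\sin\vartheta\,s_{n^+})+o_{k+1}-o_k.$$

So (c) holds with $\delta_k=C_0j^{-4}$, for a suitable constant $C_0$. Then $\sum\delta_k\le C_0Z\sum_{j\ge J}j^{-2}\le\delta$ for large $J$. Properties (a) and (b) follow from Step 3, Step 5, the last display and (3.11). □

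**Theorem 3.3.** *For each $K\ge1$ there is $C_K$ with the following property. Take the data of Lemma 3.2 with $\delta\le1/C_K$, and let $(z_n)$ satisfy Condition 3.1. Put $n_{-1}=0$ and $n_k=\max\{n:\Omega_n\le\Theta_k\}$. Then*

$$\|z_n-v_k\|^2\le\Psi_0(v_0)+C_K\delta\qquad\text{for }k\ge0\text{ and }n_{k-1}\le n\le n_k.$$

*In particular, $\|z_n-x^*\|\ge1-\delta-(\Psi_0(v_0)+C_K\delta)^{1/2}$ for all $n$.*

*Proof.* In this proof, constants depend only on $K$. By (1) and (2) of Condition 3.1, we have $\|z_n-x^*\|^2\le K$ and $\Omega_{n_k}\ge\Theta_k/(2K+2)$. Put $\delta_{-1}=0$. We show by induction that

$$\Psi_n(v_k)\le\Psi_0(v_0)+C\sum_{i\le k}\delta_i\qquad(n_{k-1}\le n\le n_k).$$

For $k=0$, this follows from (1) and Lemma 3.2(b).

Assume it for $k$, and let $h=v_{k+1}-v_k$. Apply Lemma 3.2(c) to $\bar x_{n_k}$. By (3) and $\Theta_k\ge\delta_k^{-2}$, we get

$$\langle\bar z_{n_k}-x^*,h\rangle\ge-C\delta_k.$$

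The indices $l\le n_{k-1}$ have total weight at most $C\delta_{k-1}\le1/2$ in $\bar z_{n_k}$. Hence some $l\in(n_{k-1},n_k]$ satisfies $\langle z_l-x^*,h\rangle\ge-C(\delta_{k-1}+\delta_k)$. For this $l$,

$$\begin{aligned}\Psi_l(v_{k+1})-\Psi_l(v_k)&=-2\langle z_l-x^*,h\rangle+\|v_{k+1}-x^*\|^2-\|v_k-x^*\|^2\\&\le C(\delta_{k-1}+\delta_k+\delta_{k+1}).\end{aligned}$$

For $l\le n\le n_{k+1}$, property (1) gives

$$\Psi_n(v_{k+1})\le\Psi_l(v_{k+1})+2\Theta_{k+1}f(v_{k+1})\le\Psi_l(v_{k+1})+2\delta_{k+1}.$$

Each $\delta_i$ enters at most three of these increments, so the induction closes with a fixed constant. □

## 4. Applications to splitting algorithms for monotone inclusion problems

Problem (1.1) is the inclusion $0\in\partial g(x)+\Gamma^*(\Gamma x-y)$. We now apply Theorem 3.3 to three methods for solving it.

We use the following scaling. If $x^*$ is the solution for the data $y$ and the penalty $g/\rho$, then $\rho x^*$ is the solution for $\rho y$ and $g$. The mapping $T$ and the proximal mappings scale in the same way. Since Lemma 3.2 holds for every $\tau$, a prescribed ball of starting points may be replaced by the ball of radius $\delta$.

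**Theorem 4.1.** *Let $\Gamma$ be any blur of order $m>2$, let $g$ be of type (i) or (ii), and let $\epsilon\in(0,1)$ and $R>0$. There is $y\in H$ for which (1.1) has a unique solution $x^*\ne0$ with the following property. For every $\eta\in(0,1/L]$, every admissible sequence $(t_n)$ and every $\|x_0\|\le R$, the iterates (1.2) satisfy*

$$\|x_n-x^*\|\ge(1-\epsilon)\|x^*\|,\qquad\forall n\ge0.$$

*Proof.* Take the data of Lemma 3.2. After scaling, $\|x_0\|\le\delta$. Following [4, 10], put $z_0=x_0$ and $z_n=x_{n-1}+t_n(x_n-x_{n-1})$. Then

$$x_n=T\big((1-t_n^{-1})x_{n-1}+t_n^{-1}z_{n-1}\big).$$

Apply (2.2) with the comparison point $(1-t_n^{-1})x_{n-1}+t_n^{-1}v$. This gives

$$2\eta t_n^2f(x_n)+\|z_n-v\|^2\le2\eta(t_n^2-t_n)f(x_{n-1})+\|z_{n-1}-v\|^2+2\eta t_nf(v),\tag{4.1}$$

where the first term on the right is absent for $n=1$. Thus Condition 3.1(1) holds with $\omega_n=\eta t_n$, $d_0=0$ and $d_n=2\eta t_n^2f(x_n)$.

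Let $\pi_l=t_l^2-t_{l+1}^2+t_{l+1}\ge0$. We have

$$\sum_{l\le n}t_lz_l=t_n^2x_n+\sum_{l<n}\pi_lx_l,\qquad\sum_{l\le n}t_l=t_n^2+\sum_{l<n}\pi_l.$$

Summing (4.1) with $v=x^*$ and using convexity, we get $2\Omega_nf(\bar z_n)\le\|x_0-x^*\|^2$. Also $t_{n+1}\le2t_n$. So Condition 3.1 holds with $\bar x_n=\bar z_n$ and $K=\max\{16,1/L\}$. This constant does not depend on $\eta$, $(t_n)$ or $x_0$.

By Theorem 3.3, $\|z_n-v_k\|\le C\sqrt\delta$ for $n_{k-1}\le n\le n_k$. It remains to pass from $z_n$ to $x_n$. We have

$$x_n=(1-t_n^{-1})x_{n-1}+t_n^{-1}z_n,\qquad1-t_n^{-1}\le\Omega_{n-1}/\Omega_n,$$

where the inequality follows from $t_n^2\le\sum_{l\le n}t_l$.

If $n\le n_1$, then $x_n$ is a convex combination of points within $C\sqrt\delta$ of $v_0$. If $n_k<n\le n_{k+1}$ with $k\ge1$, then $x_n$ is a convex combination of $x_{n_{k-1}}$ and of the points $z_l$ with $n_{k-1}<l\le n$. The former is bounded and has weight at most $\Theta_{k-1}/\Theta_k\le\delta$. The latter are within $C\sqrt\delta$ of $v_k$.

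Hence $\|x_n-x^*\|\ge1-C\sqrt\delta$ for all $n$, while $|\|x^*\|-1|\le2\delta$. Choose $\delta$ small. □

For ISTA and FISTA the iterates are bounded and $f(x_n)\to0$ [4, 10]. Since $\Gamma$ is injective, they converge weakly to $x^*$. Theorem 4.1 shows that this convergence is not strong.

Next let $h=\frac12\|\Gamma\cdot-y\|^2$ and consider the Douglas–Rachford method

$$x_n'=\operatorname{prox}_{\eta h}(\tilde z_{n-1}),\qquad x_n=\operatorname{prox}_{\eta g}(2x_n'-\tilde z_{n-1}),\qquad\tilde z_n=\tilde z_{n-1}+x_n-x_n'.$$

**Theorem 4.2.** *Let $\Gamma$, $g$, $\epsilon$ and $R$ be as in Theorem 4.1, and fix $\eta>0$. There is $y\in H$ with a unique solution $x^*\ne0$ such that $\liminf\|x_n-x^*\|\ge(1-\epsilon)\|x^*\|$ whenever $\|\tilde z_0\|\le R$.*

*Proof.* Take the data of Lemma 3.2 and scale so that $\|\tilde z_0\|\le\delta$. Let $f_1$ and $f_2$ be the two terms of (2.1). The sequence $z_n=\tilde z_n+\eta q$ is the Douglas–Rachford sequence for $f_1$ and $f_2$, with the same $x_n'$ and $x_n$. Adding the two subgradient inequalities gives

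$$2\eta\big(f_1(x_n')+f_2(x_n)-f(v)\big)\le2\langle z_{n-1}-z_n,z_n-v\rangle\le\|z_{n-1}-v\|^2-\|z_n-v\|^2.$$

So Condition 3.1(1) holds with $\omega_n=\eta$ and $d_n=0$, and $\sum(f_1(x_n')+f_2(x_n))\le C$.

Let $\bar x_n$ and $\bar x_n'$ be the arithmetic means. We have

$$\bar x_n-\bar x_n'=(z_n-z_0)/n,\qquad z_n-x_n=\eta\Gamma^*\Gamma(x_n'-x^*).$$

It follows that $f(\bar x_n)\le C/n$, $\|\bar z_n-\bar x_n\|^2\le C/n$ and $z_n-x_n\to0$. Thus Condition 3.1 holds with $K$ depending only on $\eta$ and $L$. Since $\|z_0-v_0\|\le(2+\eta)\delta$, Theorem 3.3 completes the proof. □

**Theorem 4.3.** *Let $\Gamma$ be any blur of order $m>2$, let $g$ be of type (i) or (ii), and let $\eta\in(0,2/L)$. Fix $x_0$, $x_1$ and parameters satisfying Condition 2.1. Then Algorithm 1 converges strongly to the solution for every $y$ for which (1.1) is solvable if and only if $\sum(1-\sigma_n)=\infty$.*

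*Proof.* Sufficiency is Proposition 2.1. Suppose that $\sum(1-\sigma_n)<\infty$. Then $\pi_n=1-\sigma_n(1-a_n)$ is summable. Let $(\tilde x_n)$ satisfy

$$\tilde x_{n+1}=\big((1-b_n)I+b_nT\big)T\tilde x_n.$$

Nonexpansiveness gives

$$\|x_{n+1}-\tilde x_{n+1}\|\le\|x_n-\tilde x_n\|+\xi_n+\|\varepsilon_n\|+\pi_n\|T\tilde x_n\|.\tag{4.2}$$

Take the data of Lemma 3.2 for $g/\rho$, multiplied by $\rho$, and let $\tilde x_1=\rho v_0$. Let $z_0,z_1,\dots$ be the sequence $\tilde x_1,T\tilde x_1,\tilde x_2,T\tilde x_2,\dots$ divided by $\rho$. For the unscaled problem it is a relaxed iteration with parameters $(\beta_l)_{l\ge0}=(1,b_1,1,b_2,\dots)$.

By (2.3) and convexity, it satisfies Condition 3.1 with $\omega_{l+1}=\eta\beta_l$, $d_l=K_\eta f(z_l)$ and $\bar x_l=\bar z_l$. The constant $K$ is independent of $\delta$ and $\rho$, and $\Psi_0(v_0)\le K_\eta\delta$. For small $\delta$, Theorem 3.3 gives

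$$\|\tilde x_n-\rho x^*\|\ge\rho(1-C\sqrt\delta),\qquad\|T\tilde x_n\|\le3\rho,\qquad\forall n\ge1.$$

It also gives $\|T\tilde x_n\|\le C\rho\sqrt\delta$ when $2\eta n\le\delta^{-2}$, because then $T\tilde x_n$ is still close to $\rho v_0$. By (4.2),

$$\frac{\|x_n-\tilde x_n\|}\rho\le\frac{\|x_1\|+\sum_l(\xi_l+\|\varepsilon_l\|)}\rho+\delta+C\sqrt\delta\sum_l\pi_l+3\sum_{2\eta l>\delta^{-2}}\pi_l.$$

Choose $\delta$ small and $\rho$ large. Then $\|x_n-\rho x^*\|\ge\rho/2$ for all $n\ge1$. □

## 5. Applications to image restoration problems with mild blur and motion blur

A *motion blur* is an operator of the form

$$\Gamma x(p)=\int_0^1\kappa(t)\,x(p+t\mathbf v)\,dt,$$

where $\mathbf v\ne0$, $\kappa\in C^1[0,1]$ and $\kappa(0)\ne0$. Uniform motion corresponds to $\kappa\equiv1$.

**Theorem 5.1.** *Suppose that (1.1) has a solution $x^*$ and that one of the following holds:*

*(a) $g$ is of type (ii) and $\Gamma$ has order $m\in(0,3/2)$;*

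*(b) $g$ is of type (i) and $\Gamma$ has order $m\in(1,3/2)$;*

*(c) $g$ is of type (i) and $\Gamma$ is a motion blur.*

*Let $\eta\in(0,2/L)$ and $\beta_n\in[0,1]$, with $\beta_0=1$ and $\sum\beta_n=\infty$. Then, for every $x_0\in H$, the sequence $x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n$ converges strongly to $x^*$.*

*Proof.* In case (c), a linear change of variables gives $\mathbf v=(1,0)$. The iteration then acts separately on almost every horizontal line, and the restriction of $x^*$ solves the problem on that line. The distance to $x^*$ on each line is nonincreasing. By dominated convergence, it suffices to treat the problem on $\mathbb R$.

We put $X=H^1(\mathbb R)$ in case (c), and $X=H^m(\mathbb R^2)$ otherwise. In all cases $\Gamma^*$ maps $L^2$ boundedly into $X$. Also $\Gamma$ is injective; in case (c) this holds because $\widehat\kappa$ is a nonzero entire function. By nonexpansiveness we may assume that $x_0\in C_c^\infty$.

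Put $u_n=x_n-x^*$, $w_n=\eta\Gamma^*\Gamma u_n$ and $\Lambda_n=\sum_{l=1}^{n-1}\beta_l$. Lemma 2.2 gives $\sum_{n\ge1}\beta_nf(x_n)<\infty$ and $f(x_n)=O(1/\Lambda_n)$. Consequently,

$$\|\Gamma u_n\|=O(\Lambda_n^{-1/2}),\qquad u_n\rightharpoonup0,\qquad\sum_{l<n}\beta_l\|w_l\|_X=o(\Lambda_n^{1/2}).$$

It is therefore enough to prove that $\limsup\langle u_n,x_n\rangle\le0$.

Note that $Tx_n=\operatorname{prox}_{\eta g}(x_n-w_n+\eta q)$ and $q\in X$. Soft thresholding is a difference of two convex functions, so Lemma 2.3 shows that every $x_n$ lies in $X$. For an index $N$ chosen below, define $P_N=M_N=x_N$ and

$$P_{n+1}=\max\{P_n-\beta_nw_n,(1-\beta_n)P_n\},\qquad M_{n+1}=\min\{M_n-\beta_nw_n,(1-\beta_n)M_n\}.$$

Both $P_n$ and $-M_n$ are convex functions of $x_N$ and the $\beta_lw_l$, and they are $1$-Lipschitz in each of these variables. Lemma 2.3 yields

$$\|P_n\|_X+\|M_n\|_X=o(\Lambda_n^{1/2}).\tag{5.1}$$

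*Case (a).* Take $N=0$. Since $q\le0$, induction gives $0\le x_n\le P_n$ for $n\ge1$, with $x_n=P_n$ on $\{q=0\}$. This set contains $\{x^*>0\}$. Hence

$$\langle u_n,x_n\rangle\le\langle u_n,P_n\rangle\le C\|\Gamma u_n\|\,\|P_n\|_X\to0.$$

*Cases (b) and (c).* Now $X$ embeds in the space of continuous functions vanishing at infinity. In particular, $\|w_n\|_\infty\le\eta\tau$ for large $n$. For such $n$, on the set $\{q=\tau\}$ we have $Tx_n\ge\min\{0,x_n+\eta\tau\}$. The supremum $m_n$ of $(x_n)_-$ on this set therefore satisfies

$$m_{n+1}\le m_n-\beta_n\min\{m_n,\eta\tau\}.$$

So eventually $m_n\le\eta\tau$, and then $Tx_n=(x_n-w_n)_+$ on $\{q=\tau\}$. The symmetric statement holds on $\{q=-\tau\}$. Choose $N$ beyond these times. Since $|q|\le\tau$, induction gives

$$M_n\le x_n\le P_n,\qquad x_n=P_n\ \text{ on }\{q=\tau\},\qquad x_n=M_n\ \text{ on }\{q=-\tau\}.$$

The sets $\{\pm q\ge\tau/2\}$ are compact and disjoint. Take $\chi_\pm\in C_c^\infty$, with values in $[0,1]$ and disjoint supports, equal to $1$ on these sets. Put $\psi_n=\chi_+P_n+\chi_-M_n$.

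Then $\psi_n=x_n$ where $x^*\ne0$, and $u_n(x_n-\psi_n)\le0$ where $x^*=0$ and $qx_n>\tau|x_n|/2$. By (2.1), the integral of $|x_n|$ over the remaining set is at most $2f(x_n)/\tau$. Using (5.1), we obtain

$$\langle u_n,x_n\rangle\le\langle u_n,\psi_n\rangle+o(\Lambda_n^{1/2})f(x_n),\qquad\|\psi_n\|_X=o(\Lambda_n^{1/2}).$$

In case (b), $|\langle u_n,\psi_n\rangle|\le C\|\Gamma u_n\|\,\|\psi_n\|_X\to0$, and the proof is complete.

In case (c), choose $R$ so that $(-R,R)$ contains the supports of $\chi_\pm$. For $\rho\in L^2(\mathbb R)$,

$$(\Gamma^*\rho)'=\kappa(0)\rho-\kappa(1)\rho(\cdot-1)+\int_0^1\kappa'(t)\rho(\cdot-t)\,dt.$$

On $L^2(-R,R)$ with the weight $e^{-as}$ and $a$ large, the last two terms define an operator of small norm. Hence there is $\rho_n$, supported in $[-R,R]$, such that

$$\|\rho_n\|\le C\|\psi_n\|_X,\qquad\Gamma^*\rho_n=\psi_n\ \text{ outside }[R,R+1].$$

On $[R,R+1]$ we have $|\Gamma^*\rho_n|\le C\|\rho_n\|$, $|q|<\tau/2$ and $x^*=0$. Using (2.1) once more,

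$$|\langle u_n,\psi_n\rangle|\le C\|\psi_n\|_X\big(\|\Gamma u_n\|+f(x_n)\big)\to0.\qquad\square$$

**Corollary 5.2.** *In each case of Theorem 5.1, and under Condition 2.1, Algorithm 1 converges strongly to $x^*$ whether or not $\sum(1-\sigma_n)$ diverges.*

*Proof.* By Proposition 2.1, we may assume that the series converges. With $\pi_n$ as in Theorem 4.3,

$$\|x_{n+1}-x^*\|\le\|x_n-x^*\|+\xi_n+\|\varepsilon_n\|+\pi_n\|x^*\|,$$

so $(x_n)$ is bounded. Start the comparison sequence in (4.2) at $\tilde x_N=x_N$. It converges strongly to $x^*$ by Theorem 5.1. Therefore

$$\limsup\|x_n-x^*\|\le\sum_{l\ge N}(\xi_l+\|\varepsilon_l\|+C\pi_l).$$

Let $N\to\infty$. □

**Remark 5.3.** Theorem 4.1 has a consequence for pixel grids. Restrict (1.1) to functions that are constant on pixels of side $h$. The orthogonal projections onto these spaces converge strongly to the identity, and the proximal mappings preserve the spaces. So, for each fixed $n$, the discrete iterate of (1.2) started from the projection of $x_0$ tends to $x_n$ as $h\to0$.

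For the data of Theorem 4.1, the number of iterations needed to bring the relative error below $1-2\epsilon$ thus tends to infinity under refinement. In contrast, take Algorithm 1 with $\theta_n=0$, $\varepsilon_n=0$ and the hypotheses of Proposition 2.1. For any tolerance, one iteration count works on all sufficiently fine grids.

**Remark 5.4.** The exact Gaussian blur has no finite order and is not covered by our theorems. For type (i) this case is degenerate. The function $q$ is analytic and vanishes at infinity, so $\{|q|=\tau\}$ is a null set, and the only possible solution in $H$ is $0$. For type (ii) we do not settle the Gaussian case.

## 6. Conclusion

For every blur of order greater than two, the methods (1.2) and the Douglas–Rachford method can fail to converge in norm on the $L^1$-regularized and the nonnegative restoration problems (Theorems 4.1 and 4.2). For such blurs, under Condition 2.1, the divergence of $\sum(1-\sigma_n)$ is exactly what makes Algorithm 1 strongly convergent for all solvable data (Theorem 4.3). For the mild blurs and the motion blurs of Theorem 5.1, that condition can be dropped (Corollary 5.2).

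We have not located the exact threshold. The orders $3/2\le m\le2$ remain undecided, as do the orders $m\le1$ for the $L^1$ penalty. Our counterexamples use specially constructed data, an unbounded solution and a nonzero residual $y-\Gamma x^*$. We do not know whether failure can occur with a bounded solution or with exact data.
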